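# When Does Exploration Pay? A Sharp Noise Threshold for Replanning in a Weak Gaussian Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aircraft crosses a wind field once and measures the wind only where it flies. We ask how much expected travel time the best replanning strategy saves over straight flight. The wind components are independent planar Gaussian Processes with a squared exponential kernel or a Matérn kernel of smoothness $\nu>2$, and the heading stays within $45^\circ$ of the route. The wind strength $\varepsilon$ and the relative sensor noise $\sigma$ tend to zero, and the flight length $D$ is at least a positive power of $1/\varepsilon$. In this limit there is a sharp critical noise level $\sigma_c$. It is about $0.365\,\varepsilon(\log 1/\varepsilon)^{-3/4}$ for the squared exponential kernel, and of order $\varepsilon^{(2\nu+1)/(2\nu-1)}$ for Matérn kernels. Above $\sigma_c$ the optimal saving is $(\frac12+o(1))\varepsilon^2D$, and a planner that never explores attains it. Below $\sigma_c$ the coefficient is strictly larger. When $\sigma$ is a fixed fraction of $\sigma_c$, we find this coefficient exactly, give a planner that approaches it, and show that every asymptotically optimal planner must weave about its route.

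## I. INTRODUCTION

A robot that learns its environment while moving must decide whether a detour is worth the information it brings. Sun et al. [1] posed this question for an aircraft in a wind field modeled by a Gaussian Process (GP). Their planner, UCB-Replanning, repeatedly selects an optimistic trajectory from a library. Their analysis compares each selection with the best one available *from the state the learner has reached*. They point out that one would rather compare whole missions. Their experiments also leave the benefit of exploring unclear: on real wind data, the optimistic planner and the posterior-mean planner differ by less than the reported standard deviations.

We study the total travel time of one flight, using the ground speed model of [1]. The aircraft never returns to a place, so its uncertainty about the wind ahead never disappears. It also cannot tell which side has the better tailwind without moving sideways, and moving sideways lengthens the path.

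We solve this problem to leading order for weak winds, long flights and noise near or above a critical level, under the assumptions of Section III. The best expected saving over straight flight, among all adaptive planners with finite libraries, is
$$\Big(\tfrac12+\Phi(\lambda)+o(1)\Big)\varepsilon^2D .$$
The term $\frac12$ comes from steering with the measured crosswind and needs no exploration. The term $\Phi(\lambda)$ is the value of exploration, where $\lambda$ is an explicit price of information. The function $\Phi$ is the value of a convex program, and it vanishes exactly when $\lambda$ is at least an explicit constant $\lambda_c$. Below $\lambda_c$, the optimum is approached by flying small, fast sinusoids and demodulating the tailwind readings.

A case study then turns $\lambda_c$ into a sensor specification. For the squared exponential kernel used in [1], the answer depends on a delay effect: a slow weave is cheap, but its information can be decoded only after the aircraft has flown past the place it describes.

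## II. RELATED WORK

Three lines of work bear on our result.

**Planning in random environments:** The closest work is [1], which follows the Gaussian Traveler Problem of Dey et al. [2]. Caballero et al. [3] study graph traversal with GP beliefs. Ma and Karaman [4] use last-passage percolation to analyze a vehicle that sees all rewards within a given range, and so has no need to explore. Mayo and Kerstein [5] derive a speed-up of order $\varepsilon^{4/3}$ for fronts in weak random media, which corresponds to a traveler who knows the whole field. We know of no earlier determination of the optimal saving when the field is measured only along the path.

**Gaussian Process bandits:** The analysis in [1] adapts GP-UCB [6], whose guarantees need sublinear information gain. A long flight is closer to a time-varying bandit, with the along-track coordinate as time. There, linear regret is unavoidable for the usual decaying temporal kernels [7], [8]. Choi et al. [9] handle movement constraints and obtain sublinear regret under a variation budget. These results give orders of regret. They do not identify the optimal reward rate, which is what decides whether exploring helps.

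**Dual control:** The conflict between probing and control goes back to Feldbaum [10]. Radner and Stiglitz [11] showed that a little information may not be worth its cost, and Keller and Rady [12] found distinct experimentation regimes in a changing environment. No-learning thresholds have also been studied in continuous-time adaptive control [13]. In our problem the unknown is a whole random field, and the along-track variation of that field masks the signal created by probing.

We borrow several standard ideas. Sinusoidal probing with demodulation comes from extremum seeking [14], and causal whitening from Wiener filtering [15]. The telescoping step in Lemma 4 is a form of the performance difference identity [16].

## III. PRELIMINARIES

**Wind.** The airspeed and the kernel's length scale are both 1. The wind at $(x,y)$ is $\varepsilon(g,c)$. The tailwind $g$ and the crosswind $c$ are independent centered GPs with the same kernel $\kappa(x,y)$. With $r=\sqrt{x^2+y^2}$, we consider the squared exponential (SE) kernel $e^{-r^2/2}$ and the Matérn kernels $2^{1-\nu}\Gamma(\nu)^{-1}r^\nu K_\nu(r)$ with $\nu>2$. These kernels are $C^4$ with exponentially decaying derivatives, and the fields have $C^2$ sample paths.

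**Flight.** A path is a Lipschitz function $y$ on $[0,D]$ with $y(0)=y(D)=0$ and slope $q=y'\in[-1,1]$. As in [1], ground speed is airspeed plus the projection of the wind on the heading. The travel time is
$$\mathcal T(y)=\int_0^D\frac{\sqrt{1+q^2}}{1+\operatorname{clip}_{1/2}\big(\varepsilon(g+qc)/\sqrt{1+q^2}\big)}\,dx ,$$
where the fields are evaluated at $(x,y(x))$ and $\operatorname{clip}_M$ is projection onto $[-M,M]$. The clipping plays the role of the wind bound in [1].

**Planners.** For $f\in\{g,c\}$ the aircraft observes
$$dY^f(x)=f(x,y(x))\,dx+\sigma\,dW^f(x),$$
with independent Brownian motions $W^f$. This is the continuum form of noisy readings at dense waypoints. A planner has finitely many decision points on the $x$-axis. At each one it selects the next piece of its path from a finite library, using past readings and an independent random seed. The decision points and libraries are arbitrary and may depend on $\varepsilon,\sigma,D$. Let $\mathcal F_t$ be generated by the seed and the readings up to $x=t$.

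The *saving* of a planner and the normalized optimal saving are
$$G=\mathbb E\,\mathcal T(0)-\mathbb E\,\mathcal T(y),\qquad V(\varepsilon,\sigma,D)=\sup_{\text{planners}}\frac{G}{\varepsilon^2D}.$$
Maximizing $G$ is the same as minimizing expected regret against an oracle that flies its own optimal path.

**The lateral gradient.** We write $\|\cdot\|$ for the $L^2(dx)$ norm, $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, and $\hat f(\xi)=\int f e^{-i\xi x}dx$. Let $h=\partial_yg$, and let $g_0,h_0,c_0$ be the restrictions of $g,h,c$ to $y=0$. These three processes are independent, because $\partial_y\kappa(x,0)=0$. Let $\rho(s)=-\partial_y^2\kappa(s,0)$ be the covariance of $h_0$, and put
$$R(s)=\int_s^\infty\rho,\qquad \|a\|_\rho^2=\iint a(s)a(s')\rho(s-s')\,ds\,ds'.$$

Set $k=1$ for SE and $k=0$ for Matérn. Define
$$[\varphi]=\sup_{\tau>0}\ \tau^k\int_\tau^\infty\varphi^2,\qquad \lambda_c=[R],$$
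$$\Phi(\lambda)=\sup\Big\{\int_0^\infty aR-\tfrac12\|a\|_\rho^2-\sqrt\lambda\sum_{j=1}^n\tau_j^{-k/2}\|a_j\|\Big\}.\tag{1}$$
The supremum is over $n\ge0$, $\tau_j>0$ and $a_j\in C_c^\infty(\tau_j,\infty)$, with $a=\sum_{j=1}^n a_j$. We set $\Phi(\infty)=0$. By the triangle inequality we may take the $\tau_j$ distinct, and $n\le1$ for Matérn.

**The price of information.** The spectral density $S$ of $g_0$ is $\sqrt{2\pi}e^{-\xi^2/2}$ for SE. For Matérn it is $s_\nu(1+\xi^2)^{-\nu-1/2}$, with $s_\nu=2\sqrt\pi\,\Gamma(\nu+\frac12)/\Gamma(\nu)$. Define a frequency $\Omega$ and a price $\mu$ by
$$\begin{aligned}
\text{SE:}\quad&\Omega^2=\tfrac{8}{3\pi}\log^{3/2}(1/\sigma),&\mu&=\sigma^2\Omega^2,\\
\text{Matérn:}\quad&\Omega^{2\nu+1}=(\nu-\tfrac12)s_\nu/\sigma^2,&\mu&=\tfrac{2\nu+1}{2\nu-1}\sigma^2\Omega^2 .
\end{aligned}$$
Unless stated otherwise, limits are taken in the regime
$$\varepsilon\to0,\qquad\sigma\to0,\qquad D\ge\varepsilon^{-\gamma},\qquad\mu/\varepsilon^2\to\lambda\in(0,\infty],\tag{2}$$
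where $\gamma>0$ is fixed. In this regime $\Omega\to\infty$, and $\sigma\ge\varepsilon^{5/3}$ for small $\varepsilon$.

## IV. ALGORITHM

Near the axis, the tailwind reading is approximately $g_0+yh_0$ plus noise. To learn $h_0$, the aircraft oscillates fast enough to separate $yh_0$ from the much larger term $g_0$.

Let $N=S+\sigma^2$ and $\Lambda=\log(N/\sigma^2)$. The function
$$s\mapsto\exp\Big(-\frac1{2\pi}\int\frac{\Lambda(\xi)}{s-i\xi}\,d\xi\Big)\tag{3}$$
and its reciprocal are bounded and analytic on $\operatorname{Re}s>0$. Its boundary value at $s=i\omega$ is
$$\Theta(\omega)=\exp\Big(-\frac{\Lambda(\omega)}2+\frac i{2\pi}\,\mathrm{p.v.}\!\int\frac{\Lambda(\xi)}{\omega-\xi}\,d\xi\Big).$$
As a Fourier multiplier, $\Theta$ is therefore a real causal filter with a causal inverse, and $|\Theta|^2=\sigma^2/N\le1$. We denote its adjoint by $\Theta^*$.

> **Algorithm 1: Weave-Replanning**
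>
> **Input:** distinct $\tau_j$ and nonzero $a_j$ as in (1), with $n\le 1$ for Matérn and $n=0$ if $\lambda\ge\lambda_c$; filters $a_0,\zeta\in C_c^\infty(0,\infty)$; a level $M$.
>
> 1. Set $\omega_j=\Omega\tau_j^{-k/2}$, $\ p_j=\tau_j^{k/2}\|a_j\|/\sqrt\lambda\ $ and $\ \vartheta_j=\arg\Theta(\omega_j)$.
> 2. Define the weave $v(x)=\sum_{j=1}^n\sqrt{2p_jN(\omega_j)}\,\sin\omega_jx$.
> 3. Define the demodulator $f_t=\sigma^{-1}\Theta^*m_t$, where
> $$m_t(x)=\sum_{j=1}^n\sqrt{2/p_j}\;a_j(t-x+k\tau_j)\sin(\omega_jx+\vartheta_j).$$
> 4. During the flight, compute $u(t)=\int_0^tf_t\,dY^g+\int_0^ta_0(t-x)\,dY^c(x)$. Let $\bar u(t)=\operatorname{clip}_Mu(t)$ on $[\sqrt D,D-\sqrt D]$, and $\bar u=0$ elsewhere.
> 5. Let $y^*=\chi v+\varepsilon\,\zeta*\bar u$. Here $\chi$ is a smooth cutoff with bounded derivatives, equal to 1 on $[1,D-1]$ and 0 outside $(0,D)$.
> 6. Let $d=D/\lceil D\varepsilon^{-3}\rceil$. In round $i$, fly straight to the point with abscissa $id$ and ordinate $y^*(id)$ rounded to a multiple of $\varepsilon^3d$.

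Since $\zeta$ vanishes near 0, the next waypoint is known at the start of each round once $\varepsilon$ is small. The library consists of finitely many straight segments. When $n=0$, the planner ignores all tailwind readings and only follows the crosswind.

### A. Analysis

The five lemmas below are proved in the appendix. The first describes how much a weave of frequency $\omega$ can reveal.

For $b\in C_c^\infty(\mathbb R)$ put $\varphi=R-\rho*b$. Let $1_-$ be the indicator of $(-\infty,0]$, and define
$$\varphi_\omega(x)=1_-(x)\,\varphi(-x)\,\frac{e^{i\omega x}-1}{\omega},\qquad J(\omega)=\sigma^{-2}\|1_-\Theta\varphi_\omega\|^2 .$$
Define also
$$\Psi_\varphi(z)=\begin{cases}z^{-2}\int_{z^{-2}}^\infty\varphi^2&\text{(SE)},\\[2pt] w(z)\int_0^\infty\varphi^2&\text{(Matérn)},\end{cases}\qquad w(z)=\frac{2\nu+1}{(2\nu-1)z^2+2|z|^{1-2\nu}} .$$
We have $w\le1$, with equality only at $|z|=1$. In both cases $\Psi_\varphi\le[\varphi]$, and $\Psi_\varphi(z)\to0$ as $|z|\to0$ or $\infty$.

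**Lemma 1.** *As $\sigma\to0$:*

*(a) $\sup|\Theta^{(j)}|\le C_j\log^{C_j}(1/\sigma)$ for each $j$.*

*(b) For fixed $\xi$ and $z_0>0$, we have $\Theta(\omega+\xi)/\Theta(\omega)-e^{-ik\xi\Omega^2/\omega^2}\to0$ uniformly on $|\omega|\ge z_0\Omega$.*

*(c) For fixed $b$, we have $\mu J(\omega)\le\Psi_\varphi(\omega/\Omega)+o(1)$ uniformly on $\mathbb R$.*

The next lemma gives a dual description of $\Phi$.

**Lemma 2.** *The function $\Phi$ is finite and continuous on $(0,\infty)$, and $\Phi(\lambda)=0$ if and only if $\lambda\ge\lambda_c$. Moreover,*
$$2\Phi(\lambda)=\inf\big\{\|b\|_\rho^2:\ b\in C_c^\infty(\mathbb R),\ [R-\rho*b]<\lambda\big\}.$$

**Lemma 3.** *Assume (2). For every $\eta>0$, Algorithm 1 with suitable fixed inputs has $\liminf G/(\varepsilon^2D)\ge\frac12+\Phi(\lambda)-\eta$.*

We now consider an arbitrary planner. Extend its path by zero outside $[0,D]$, and let sensing continue after $D$. Let $L=\varepsilon^{-\delta}$ for a sufficiently small constant $\delta>0$, and define the marginal benefit of steering,
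$$T_t=c(t,y(t))+\int_0^Lh(t+s,y(t))\,ds .$$
With the causal average $A_rf(t)=r^{-1}\int_{t-r}^tf$, put
$$q^\flat=A_{\varepsilon^{8/5}}\,q,\qquad\tilde q=q^\flat\,1\{|q^\flat|\le\varepsilon^{1/10}\},\qquad\bar q=A_{\Omega^{-1/2}}\,\tilde q .$$
These processes are adapted and supported in $[0,D+2]$. The process $\tilde q$ is a slightly regularized slope, and $\bar q$ is its slow part. For a slope process $f$, define the normalized spectrum
$$\mathcal E_f(d\omega)=\frac{\mathbb E|\hat f(\omega)|^2}{2\pi\varepsilon^2D}\,d\omega .$$

Only slow steering earns a reward, while all steering has a cost.

**Lemma 4.** *Assume (2). There is a constant $C$ such that every sequence of planners with $G\ge0$ satisfies*
$$G\le\varepsilon\,\mathbb E\!\int\bar q(t)T_t\,dt-\big(\tfrac12-o(1)\big)\mathbb E\|\tilde q\|^2-C^{-1}\mathbb E\|q-\tilde q\|^2+o(\varepsilon^2D).$$

The key step bounds what an adaptive planner knows in terms of the spectrum of its slope.

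**Lemma 5.** *Under the assumptions of Lemma 4, for each fixed $b\in C_c^\infty(\mathbb R)$,*
$$\frac1D\int_0^{D+2}\mathbb E\big[\mathbb E[T_t|\mathcal F_t]^2\big]dt\le1+\|b\|_\rho^2+o(1)+(1+o(1))\int\varepsilon^2J\,d\mathcal E_{\tilde q}.$$

These lemmas give the main theorem.

**Theorem 6.** *For the model of Section III, with the SE kernel or a Matérn kernel with $\nu>2$, in the regime (2),*
$$V(\varepsilon,\sigma,D)\to\tfrac12+\Phi(\lambda).$$
*The limit exceeds $\frac12$ if and only if $\lambda<\lambda_c$.*

*Proof.* Lemma 3 gives the lower bound. For the upper bound we may assume $G\ge0$. Fix $b$ and $\theta\in(0,1)$. Since $\bar q$ is adapted,
$$\varepsilon\,\mathbb E[\bar q(t)T_t]\le\frac\theta2\,\mathbb E\,\bar q(t)^2+\frac{\varepsilon^2}{2\theta}\,\mathbb E\big[\mathbb E[T_t|\mathcal F_t]^2\big].$$
The multiplier of $A_{\Omega^{-1/2}}$ has modulus at most 1 everywhere, and at most $2\Omega^{-1/4}$ when $|\omega|>\Omega^{3/4}$. Lemmas 4, 5 and 1(c) therefore give
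$$\frac{2G+2C^{-1}\mathbb E\|q-\tilde q\|^2}{\varepsilon^2D}+\int Q\,d\mathcal E_{\tilde q}\le\frac{1+\|b\|_\rho^2}{\theta}+o(1),\tag{4}$$
where, uniformly in $\omega$,
$$Q(\omega)=1-\theta\,1\{|\omega|\le\Omega^{3/4}\}-\frac{\Psi_\varphi(\omega/\Omega)}{\theta\lambda}-o(1).$$

Suppose $[\varphi]<\theta\lambda$. On $|\omega|\le\Omega^{3/4}$ we have $Q\ge1-\theta-o(1)$. Elsewhere $Q\ge1-[\varphi]/(\theta\lambda)-o(1)$. So $Q$ is eventually bounded below by a positive constant, and
$$\limsup2V\le(1+\|b\|_\rho^2)/\theta .$$
For any $b$ with $[\varphi]<\lambda$ we may let $\theta\uparrow1$. Lemma 2 finishes the proof. For $\lambda=\infty$, take $b=0$. ∎

Inequality (4) also shows that weaving is necessary below the threshold and wasteful above it.

**Corollary 7.** *Assume (2), and take any planners with $G/(\varepsilon^2D)\to\frac12+\Phi(\lambda)$.*

*(a) If $\lambda>\lambda_c$, then $\mathcal E_q\{|\omega|>\Omega^{3/4}\}\to0$.*

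*(b) If $\lambda<\lambda_c$, then $\liminf\mathcal E_q\{\Omega/K\le|\omega|\le K\Omega\}>0$ for some $K>1$. For Matérn kernels this holds for every $K>1$.*

*Proof.* Call $(b,\theta)$ feasible if $[\varphi]<\theta\lambda$. By (4) with one feasible pair, $\mathcal E_{\tilde q}$ has bounded mass. Feasible pairs bring the right side of (4) arbitrarily close to $1+2\Phi(\lambda)$, so $\mathbb E\|q-\tilde q\|^2=o(\varepsilon^2D)$. It thus suffices to prove both claims for $\mathcal E_{\tilde q}$.

For (a), take $b=0$ and let $\theta\uparrow1$. The function $Q$ is eventually nonnegative, and it is at least $1-\lambda_c/(\theta\lambda)-o(1)$ on $|\omega|>\Omega^{3/4}$.

For (b), take $b=0$ and $1/\theta<1+2\Phi(\lambda)$. Then (4) forces $\limsup\int Q\,d\mathcal E_{\tilde q}<0$. The function $Q$ is bounded, and it is nonnegative outside the stated band if $K$ is large. So this band has mass bounded away from zero.

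In the Matérn case, every feasible pair gives $Q\ge1-w(\omega/\Omega)-o(1)$ on $|\omega|>\Omega^{3/4}$. Taking nearly optimal pairs shows that the mass at these frequencies outside any band with $K>1$ tends to zero. ∎

## V. CASE STUDY: HOW ACCURATE MUST THE WIND SENSOR BE?

For small $\varepsilon$, let $\sigma_c(\varepsilon)$ be the small solution of $\mu(\sigma)=\lambda_c\varepsilon^2$.

**Corollary 8.** *Let $\varepsilon,\sigma\to0$ with $D\ge\varepsilon^{-\gamma}$. If $\sigma\ge\sigma_c$, then $V\to\frac12$. If $\sigma\le(1-\eta)\sigma_c$ for a fixed $\eta\in(0,1)$, then $\liminf V>\frac12$.*

*Proof.* The first claim follows from Theorem 6 along subsequences. For the second, $V$ is nonincreasing in $\sigma$, since a planner can add noise to its readings. At $\sigma=(1-\eta)\sigma_c$, the ratio $\mu/\varepsilon^2$ has a limit in $(0,\lambda_c)$. ∎

**Squared exponential kernel.** Here $\rho(s)=e^{-s^2/2}$, so
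$$\lambda_c=\max_{\tau>0}\ \tau\int_\tau^\infty\Big(\int_s^\infty e^{-x^2/2}dx\Big)^2ds,\qquad\sigma_c\sim\sqrt{\frac{3\pi\lambda_c}{8}}\ \frac{\varepsilon}{\log^{3/4}(1/\varepsilon)} .$$
Numerically $\lambda_c\approx0.113$, attained at $\tau\approx0.38$, and the prefactor of $\sigma_c$ is about $0.365$.

Lemma 1(b) explains the maximum over $\tau$. Whitening delays a weave of frequency $\omega$ by the distance $\tau=\Omega^2/\omega^2$. The cost of the weave is proportional to $\omega^2$, and hence to $1/\tau$. The planner therefore chooses between expensive fresh information and cheap stale information.

**Matérn kernels.** The delay vanishes in the limit and a single frequency suffices. We have $\lambda_c=\int_0^\infty R^2$, and $\sigma_c$ is a constant multiple of $\varepsilon^{(2\nu+1)/(2\nu-1)}$. For $\nu=5/2$,
$$R(s)=\tfrac13(2+s)e^{-s},\qquad\lambda_c=\tfrac{13}{36},\qquad\mu=36^{1/3}\sigma^{4/3},\qquad\sigma_c=\frac{13^{3/4}}{36}\,\varepsilon^{3/2}.$$
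A rougher wind thus needs a more accurate sensor before exploration pays.

## VI. CONCLUSION

For one long flight through a weak, smooth Gaussian wind, exploration improves the leading-order saving only when the sensor noise is below an explicit threshold. Above it, following the crosswind is asymptotically optimal. At any fixed fraction of it, optimal planners must weave, and Weave-Replanning approaches their value.

The results are asymptotic and assume a known kernel. We give no rate of convergence, and the logarithmic scales suggest that convergence is slow for the SE kernel. The exact value when $\sigma/\sigma_c\to0$, and the case $\nu\le2$, remain open.

## APPENDIX

Constants $C$ may change from line to line. We write $O(\varepsilon^\infty)$ for a quantity that is $O(\varepsilon^j)$ for every $j$.

### A. Proof of Lemma 1

**(a)** Write $\Lambda=F(\log(S/\sigma^2))$ with $F(u)=\log(1+e^u)$. Every derivative of $F$ of order at least one is $O(\min(1,e^u))$. For $j\ge1$ this gives
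$$|\Lambda^{(j)}|\le C_j(1+|\xi|)^{-j}\ \ \text{(Matérn)},\qquad|\Lambda^{(j)}|\le C_j(1+|\xi|)^j\min(1,S/\sigma^2)\ \ \text{(SE)}.$$
So $\|\Lambda^{(j)}\|_{H^1}$ is at most polylogarithmic in $1/\sigma$. The Hilbert transform preserves the $H^1$ norm, which dominates the supremum norm. This bounds the derivatives of $\log\Theta$, and (a) follows because $|\Theta|\le1$.

Consequently, for each $j$, the operators $\Theta$ and $\Theta^*$ have polylogarithmic norm on $L^2((1+|x-t|)^{2j}dx)$, uniformly in $t$.

**(b)** It suffices to show that $(\log\Theta)'(\omega)=-ik\Omega^2/\omega^2+o(1)$ uniformly on $|\omega|\ge z_0\Omega/2$.

For Matérn, split the principal value integral of $\Lambda'(\xi)/(\omega-\xi)$ at $|\xi-\omega|=|\omega|/2$. The near part is $O(1/|\omega|)$ by the bound on $\Lambda''$. The far part is $O(\log|\omega|/|\omega|)$ by the bound on $\Lambda'$. Also $\Lambda'(\omega)\to0$.

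For SE, let $\xi_0^2=2\log(\sqrt{2\pi}/\sigma^2)$, so that $\Lambda=\log(1+e^{(\xi_0^2-\xi^2)/2})$. Then
$$\frac1{2\pi}\int\Lambda=\frac{\xi_0^3}{3\pi}+O(\xi_0)=(1+o(1))\Omega^2,\qquad\xi_0=o(\Omega).$$
Use a smooth cutoff to write $\Lambda=\Lambda_1+\Lambda_2$, with $\Lambda_1\ge0$ supported in $|\xi|\le3\xi_0$ and $\Lambda_2$ supported in $|\xi|\ge2\xi_0$. Then $\Lambda_2\to0$ in $H^2$ and in $L^1$, so it contributes $o(1)$. The contribution of $\Lambda_1$ is
$$-\frac i{2\pi}\int\frac{\Lambda_1(\xi)}{(\omega-\xi)^2}\,d\xi=-i(1+o(1))\frac{\Omega^2}{\omega^2}.$$

**(c), Matérn.** Dropping $1_-$ gives
$$\mu J(\omega)\le\frac\mu{2\pi}\int\frac{|\hat\varphi_\omega(\xi)|^2}{N(\xi)}\,d\xi .$$
The norms $\|\varphi_\omega\|$ are bounded, so $|\xi|\le1$ contributes $O(\mu)$.

On $|\xi|\ge1$ we have $\mu/(\xi^2N(\xi))=w(\xi/\Omega)+o(1)$ uniformly. Indeed, both sides tend to zero when $|\xi|\le\sqrt\Omega$, and $S(\xi)\sim s_\nu|\xi|^{-2\nu-1}$ otherwise.

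Since $\varphi_\omega(0)=0$, we have $\varphi_\omega\in H^1$, with
$$\varphi_\omega'=ie^{i\omega x}1_-\varphi(-x)-1_-\varphi'(-x)\frac{e^{i\omega x}-1}\omega .$$
Measure the Fourier transform of each term in $L^2(w(\xi/\Omega)\,d\xi/2\pi)$. The first has squared norm $\Psi_\varphi(\omega/\Omega)+o(1)$, by uniform continuity of $w$. The second term is $L^2$-continuous in $\omega$ and vanishes as $|\omega|\to\infty$, so it ranges over a relatively compact subset of $L^2$. Since $w(\xi/\Omega)\to0$ boundedly and pointwise, its weighted norm tends to zero uniformly in $\omega$.

**(c), SE.** Let $f$ be a smooth function equal to $\varphi(-x)$ for $x\le0$ and to 0 for $x\ge1$. Both $f$ and $e^{-x}f$ are Schwartz functions. By causality,
$$\mu J(\omega)=\Omega^2\big\|1_-\Theta\big[f\,(e^{i\omega x}-1)/\omega\big]\big\|^2 .$$
At $s=1+i\xi$, the squared modulus of (3) is
$$\exp\Big(-\frac1\pi\int\frac{\Lambda(\xi')\,d\xi'}{1+(\xi-\xi')^2}\Big)\le\exp\Big(-\frac{\Omega^2}{C(\xi_0^2+\xi^2)}\Big)\le C\,\frac{(\xi_0^2+\xi^2)^4}{\Omega^8}.$$
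Hence, whenever $F$ and $e^{-x}F$ are Schwartz,
$$\|1_-\Theta F\|^2\le\|e^{-x}\Theta F\|^2\le C\Omega^{-8}\int(\xi_0^2+\xi^2)^4\big|\widehat{e^{-x}F}(\xi)\big|^2d\xi .$$
For $|\omega|\ge1$, apply this to $f$ and to $fe^{i\omega x}$. For $|\omega|\le1$, apply it to $f(e^{i\omega x}-1)/\omega$. Using $\Omega^2\asymp\xi_0^3$, we get
$$\mu J(\omega)\le C\big(\xi_0^{-1}+(\omega/\Omega)^6\big),\qquad\|1_-\Theta f\|\to0 .\tag{5}$$

For $|\omega|\ge z_0\Omega$ put $\tau=\Omega^2/\omega^2$. Part (b) and dominated convergence give, uniformly in these $\omega$,
$$\big\|\Theta[fe^{i\omega x}]-\Theta(\omega)e^{i\omega x}f(x-\tau)\big\|\to0 .$$
So $\mu J(\omega)\le\tau\int_\tau^\infty\varphi^2+o(1)$ there. Use (5) on $|\omega|<z_0\Omega$ and let $z_0\to0$. ∎

### B. Proof of Lemma 2

For $a\in\mathcal D=C_c^\infty(0,\infty)$, let $|a|_*$ be the infimum of $\sum_j\tau_j^{-k/2}\|a_j\|$ over the decompositions in (1). This is a seminorm, and
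$$\Phi(\lambda)=\sup_{a\in\mathcal D}\big\{\langle a,R\rangle-\tfrac12\|a\|_\rho^2-\sqrt\lambda\,|a|_*\big\}.$$
Apply the Riesz theorem on each interval $(\tau,\infty)$. It shows that a linear functional on $\mathcal D$ is bounded by $\sqrt\lambda|\cdot|_*$ exactly when it is integration against some $\varphi$ with $[\varphi]\le\lambda$. Scaling $a$ toward zero now shows that $\Phi(\lambda)=0$ exactly when $[R]\le\lambda$.

If $[R-\rho*b]\le\lambda$, the objective is at most $\langle a,\rho*b\rangle-\frac12\|a\|_\rho^2\le\frac12\|b\|_\rho^2$. This proves one inequality in the formula.

The spectral density $H=\hat\rho$ is a positive multiple of $e^{-\xi^2/2}$ or of $(1+\xi^2)^{1/2-\nu}$. Let $\hat\psi=\sqrt H$. Then $\rho=\psi*\psi$ and $\|a\|_\rho=\|\psi*a\|$. All derivatives of $\hat\psi$ lie in $L^2$, so $\int(1+|s|)^2|\psi|<\infty$.

Put $\|f\|_+^2=\int(1+|s|)f^2$. This norm dominates the seminorm $[f]^{1/2}$, and convolution with $\psi$ is bounded for it. Functions with $\hat f\in C_c^\infty$ are dense, and each is the convolution of $\psi$, or of $\rho$, with a Schwartz function. Hence both $\psi*C_c^\infty$ and $\rho*C_c^\infty$ are dense for $\|\cdot\|_+$. In particular the infimum is over a nonempty set, so $\Phi$ is finite. It is convex in $\sqrt\lambda$, and therefore continuous.

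For the other inequality fix $\lambda'\in(0,\lambda)$. Optimizing the scale of $a$ gives
$$\langle a,R\rangle\le\sqrt{\lambda'}\,|a|_*+\sqrt{2\Phi(\lambda')}\,\|\psi*a\| .$$
Apply the Hahn–Banach theorem to the subspace $\{(a,\psi*a)\}$ of $\mathcal D\times L^2(\mathbb R)$. It gives $R=\varphi+\psi*f$ on $(0,\infty)$, with $[\varphi]\le\lambda'$ and $\|f\|^2\le2\Phi(\lambda')$.

It remains to regularize $f$. Let $\chi_T:\mathbb R\to[0,1]$ be $1/T$-Lipschitz, equal to 1 on $[-T,T]$ and to 0 outside $[-2T,2T]$. On $(0,\infty)$,
$$R-\psi*(\chi_Tf)=\chi_T\varphi+(1-\chi_T)R+\big(\chi_T(\psi*f)-\psi*(\chi_Tf)\big).$$
For $T\ge1$ we have
$$(1+|s|)^{1/2}|\chi_T(s)-\chi_T(s')|\le CT^{-1/2}(1+|s-s'|)^{3/2}.$$
By Young's inequality, the last term in the decomposition has $\|\cdot\|_+$ norm $O(T^{-1/2})$. The middle term also tends to zero in this norm on $(0,\infty)$. Thus $[R-\psi*(\chi_Tf)]<\lambda$ for large $T$.

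Approximating $\chi_Tf$ by $\psi*b$ in $\|\cdot\|_+$ gives admissible $b$ with $\|b\|_\rho$ arbitrarily close to $\|\chi_Tf\|\le\|f\|$. Finally let $\lambda'\uparrow\lambda$. ∎

### C. Proof of Lemma 3

Fix the inputs. Constants may depend on them. If $n\ge1$, the definitions give
$$\omega_j^2N(\omega_j)=(1+o(1))\,\mu\tau_j^{-k},\qquad N(\omega_j)\asymp\sigma^2,\qquad\sigma\Omega\asymp\varepsilon .$$
Every derivative of $\zeta*\bar u$ has a deterministic bound. Hence $|y^*|+|y^{*\prime}|\le C\varepsilon$ and $|y^{*\prime\prime}|\le C$. The flown path satisfies $|y-y^*|+|q-y^{*\prime}|\le C\varepsilon^3$.

**Step 1: the estimate.** Extend $W^g$ to the whole line. We claim that, in $L^1(\mathbb P)$ and uniformly for $t\in[\sqrt D,D-\sqrt D]$,
$$u(t)=(a*h_0)(t)+(a_0*c_0)(t)+\Xi(t)+o(1),\qquad\Xi(t)=\int f_t\,(g_0\,dx+\sigma\,dW^g).\tag{6}$$
The crosswind part is immediate from $|y|\le C\varepsilon$ and $\sigma\to0$. For the tailwind part, assume $n\ge1$.

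The function $f_t$ is supported in $(-\infty,t]$. By Lemma 1(a),
$$\|(1+|x-t|)^jf_t\|\le C_j\sigma^{-1}\log^{C_j}(1/\sigma).$$
So the region $x\le1$ contributes $O(\varepsilon^\infty)$ to each integral below. On $[1,t]$, Taylor's formula gives
$$g(x,y(x))=g_0+vh_0+\varepsilon(\zeta*\bar u)h_0+r(x),\qquad\|r(x)\|_2\le C\varepsilon^2 .$$
Here we bounded the second-order remainder by $C\varepsilon\int_{|y|\le C\varepsilon}|\partial_y^2g(x,y)|\,dy$, which does not depend on the path. The contribution of $r$ is $O(\varepsilon^2\sigma^{-1}\log^C(1/\sigma))=o(1)$. The term $g_0$ and the sensor noise give $\Xi$.

*The feedback term.* Let $\varpi(x)=1+(x-t)^2$. Multiplication by $\zeta*\bar u$ has a deterministic bound on each Sobolev space $H^m$, so
$$\Big|\varepsilon\int f_t\,(\zeta*\bar u)h_0\Big|\le C\varepsilon\,\|\varpi f_t\|_{H^{-m}}\|h_0/\varpi\|_{H^m}.$$
The last norm has a bounded second moment when $\int(1+\xi^2)^mH<\infty$. This allows any $m$ for SE, and any $m<\nu-1$ for Matérn.

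The transform of $\varpi f_t$ involves at most two derivatives of $\Theta$, and it decays rapidly away from the points $\pm\omega_j$. Thus
$$\|\varpi f_t\|_{H^{-m}}\le C_m\sigma^{-1}\Omega^{-m}\log^C(1/\sigma),$$
with a logarithmic exponent independent of $m$. The feedback term is therefore $O(\Omega^{1-m}\log^C(1/\sigma))$ in $L^1$. It vanishes if we take $m$ large for SE, and $1<m<\nu-1$ for Matérn.

*The signal term.* This is $\sigma^{-1}\int m_t\,\Theta(vh_0)$. Lemma 1(b) and the spectral representation of $h_0$ give
$$\sigma^{-1}\Theta(vh_0)(x)=\sum_j\sqrt{2p_j}\,\sin(\omega_jx+\vartheta_j)\,h_0(x-k\tau_j)+o(1)$$
in $L^2(\mathbb P)$, uniformly in $x$. Multiply by $m_t$ and integrate. The nonoscillating terms sum to $(a*h_0)(t)$. The others have frequencies $2\omega_j$, or $\omega_i\pm\omega_j$ with $i\ne j$. These frequencies diverge, so the variances of those terms vanish. This proves (6).

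The process $\Xi$ is Gaussian and independent of $(h_0,c_0)$. Since $|\Theta|^2N=\sigma^2$, its covariance is
$$\langle m_t,m_{t'}\rangle=\sum_{j=1}^np_j^{-1}\int a_j(t-x)a_j(t'-x)\,dx+o(1).$$

**Step 2: the saving.** Since $|y|+|q|\le C\varepsilon$, expanding the travel time as in (10) below gives
$$G=\mathbb E\int_0^D\big(\varepsilon yh_0+\varepsilon qc_0-\tfrac12q^2\big)dx+O(\varepsilon^3D).$$
The weave is deterministic, so it contributes nothing to the first two expectations. Its cross term in $\int q^2$ is $O(\varepsilon D\sup|v|)=o(\varepsilon^2D)$, by integration by parts. Hence
$$\frac G{\varepsilon^2D}=\frac1D\int_0^D\mathbb E\Big[(\zeta*\bar u)h_0+(\zeta'*\bar u)c_0-\tfrac12(\zeta'*\bar u)^2\Big]dx-\frac12\sum_{j=1}^n\lambda p_j\tau_j^{-k}+o(1).$$

Since $\bar u$ is bounded, Step 1 lets us pass to the limit $\varepsilon\to0$. We then let $M\to\infty$ in the limiting Gaussian expression. Using $\int_0^\infty(\zeta*a)\rho=\int_0^\infty(\zeta'*a)R$, the result is
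$$\langle\zeta'*a,R\rangle-\tfrac12\|\zeta'*a\|_\rho^2-\frac12\sum_{j=1}^n\Big(\frac{\|\zeta'*a_j\|^2}{p_j}+\lambda p_j\tau_j^{-k}\Big)+\frac12-\frac12\,\mathbb E\big(c_0-\zeta'*a_0*c_0\big)^2(0).$$

Fix a probability density $\chi_0\in C_c^\infty(0,\infty)$. Choose
$$a_0(s)=\iota^{-1}\chi_0(s/\iota),\qquad\zeta'(s)=a_0(s)-\iota\chi_0(\iota s).$$
Then $\zeta\in C_c^\infty(0,\infty)$. As $\iota\to0$, the transforms of $a_0$ and $\zeta'$ stay bounded and tend to 1 at every nonzero frequency. With our choice of $p_j$, the limiting saving therefore tends to $\frac12$ plus the objective in (1). Choosing the $a_j$ nearly optimal proves the lemma. ∎

### D. Proof of Lemma 4

Here and in Appendix E, $A\lesssim B$ means $A\le CL^{C'}B$ with an absolute exponent $C'$. We use finitely many such bounds. We choose $\delta$ so small that the positive powers of $\varepsilon$ appearing in them dominate the powers of $L$.

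**Step 1: two Gaussian facts.** Given the seed, the path on $[0,t]$ takes finitely many values. The event that it equals a given path is determined by the readings that a nonadaptive flight along that path would collect. On this event the posterior is therefore the Gaussian posterior for that fixed path, and $g$ and $c$ remain independent under it. Below, unconditional variances and covariances refer to the prior with the path held fixed.

First, for a fixed linear functional $Z$ of the wind,
$$\mathbb E[Z|\mathcal F_t]=\sigma^{-1}\,\mathbb E\Big[\sum_{f\in\{g,c\}}\int_0^t\operatorname{Cov}\big(Z,f(x,y(x))\big)\,dW^f\ \Big|\ \mathcal F_t\Big].\tag{7}$$
Indeed, for a fixed path, $Z$ minus $\sigma^{-1}$ times this sum is uncorrelated with every reading.

Second, for linear functionals $Z$ and $B$ of $g$,
$$\operatorname{Var}Z-\operatorname{Var}(Z|\mathcal F_t)\le\operatorname{Var}B+\sigma^{-2}\int_0^t\operatorname{Cov}\big(Z-B,g(x,y(x))\big)^2dx,\tag{8}$$
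and the same holds for $c$. To see this, put $g_\alpha=\int_0^t\alpha(x)g(x,y(x))\,dx$. The left side equals
$$\sup_\alpha\big\{2\operatorname{Cov}(Z,g_\alpha)-\operatorname{Var}g_\alpha-\sigma^2\|\alpha\|^2\big\}.$$
Use $2\operatorname{Cov}(B,g_\alpha)-\operatorname{Var}g_\alpha\le\operatorname{Var}B$, and maximize the rest pointwise in $\alpha$. Since (8) holds path by path, $Z$ and $B$ may depend on the path up to $t$.

**Step 2: the wind far ahead is unaffected by past readings.** For $0\le s\le2$ define the stationary field
$$U_s(x,y)=c(x+s,y)+\int_0^Lh(x+s+x',y)\,dx' .$$
Then $T_{t+s}=U_s(t,y(t+s))$ and $\operatorname{Var}(U_s-U_0)\le Cs^2$.

Let $Z$ be any of $g,c,U_s,U_s-U_0$. Put $y^\circ=y(t-L)$, and let $M_t$ be the $H^1$ norm of $Z(t,\cdot)$ on $[y^\circ-2L,y^\circ+2L]$. We claim that, uniformly in $t$ and $s$,
$$\mathbb EZ(t,y^\circ)=O(\varepsilon^\infty),\qquad\mathbb EZ(t,y^\circ)^2=\operatorname{Var}Z+O(\varepsilon^\infty),\qquad\|M_t\|_8\lesssim1 .\tag{9}$$

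Let $m(y)=\mathbb E[Z(t,y)|\mathcal F_{t-L}]$, where $\mathcal F$ contains only the seed at negative times. The covariances in (7), for both $Z(t,y)$ and $\partial_yZ(t,y)$, are at most $Ce^{-(t-x+|y-y(x)|)/C}$ in absolute value. The inequalities of Jensen, Burkholder–Davis–Gundy and Hölder give
$$\mathbb E\int_{\mathbb R}(m^8+m'^8)\,dy\le C\sigma^{-8}e^{-L/C}=O(\varepsilon^\infty).$$
This also bounds $\mathbb E\sup m^8$.

Given $\mathcal F_{t-L}$, the process $Z(t,\cdot)-m$ is centered Gaussian. By (8) with $B=0$, its variance is $\operatorname{Var}Z+O(\varepsilon^\infty)$ at every point. It and its derivative have variance at most $CL^2$. Since $y^\circ$ is $\mathcal F_{t-L}$-measurable, (9) follows.

On the interval above, $|Z(t,y)|\le CM_t$ and $|Z(t,y)-Z(t,y')|\le M_t|y-y'|^{1/2}$. The interval contains $y(t+s)$ because $|q|\le1$.

**Step 3: expansion of the saving.** Put $P(q)=\sqrt{1+q^2}-1$, which is at least $0.4q^2$ on $[-1,1]$. For all real $z$ we have $1/(1+\operatorname{clip}_{1/2}z)=1-z+z^2+O(|z|^3)$. So the integrand of $\mathcal T$ is
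$$1+P(q)-\varepsilon(g+qc)+\varepsilon^2g^2+O\big(\varepsilon^2|q|(g^2+c^2)+\varepsilon^3(|g|+|c|)^3\big).\tag{10}$$
The chain rule and Fubini's theorem give
$$\int_0^{D+L}\big[g(x,y(x))-g(x,y(x-L))\big]dx=\int_0^Dq(t)\int_t^{t+L}h(x,y(t))\,dx\,dt .$$
The subtracted term has mean $O(\varepsilon^\infty)$ by (9), and $g(x,y(x))$ has mean zero for $x>D$.

Let $q_*^2=\mathbb E\|q\|^2/D$. We obtain
$$G=\mathbb E\int_0^D\big[\varepsilon qT_t-P(q)-\varepsilon^2\big(g(t,y(t))^2-1\big)\big]dt+\mathrm{Err},\qquad|\mathrm{Err}|\lesssim(\varepsilon^2q_*+\varepsilon^3)D .$$
Since $G\ge0$, (9) implies $q_*^2\lesssim\varepsilon q_*+\varepsilon^2$. Thus
$$\mathbb E\|q\|^2\lesssim\varepsilon^2D .\tag{11}$$

Let $\Delta_t=\int_{t-L}^{t+2}|q|$. By (11), $\int\mathbb E\Delta_t^2\,dt\lesssim\varepsilon^2D$. Also $|Z(t,y(t+s))-Z(t,y^\circ)|^2\le M_t^2\Delta_t$, and the Cauchy–Schwarz inequality gives $\int_0^{D+2}\mathbb E[M_t^2\Delta_t]\,dt\lesssim\varepsilon D$. Together with (9), this yields $\int_0^D\mathbb E\,g(t,y(t))^2dt=D+o(D)$ and
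$$\int_0^{D+2}\mathbb ET_t^2\,dt=(D+2)\operatorname{Var}U_0+o(D),\tag{12}$$
$$\int_0^{D+2}\mathbb E(T_{t+s}-T_t)^2dt\le C(s^2+L^{C'}\varepsilon)D.\tag{13}$$
In particular,
$$G=\mathbb E\int\big(\varepsilon qT_t-P(q)\big)dt+o(\varepsilon^2D).$$

**Step 4: smoothing the slope.** For a process $f$ supported in $[0,D+1]$ and $r\le1$, (13) gives
$$\Big|\mathbb E\int(f-A_rf)T\Big|\le C\big(\mathbb E\|f\|^2\big)^{1/2}\big((r^2+L^{C'}\varepsilon)D\big)^{1/2}.$$
So replacing $q$ by $q^\flat$ in the reward $\varepsilon\,\mathbb E\int qT$ changes it by $o(\varepsilon^2D)$.

Next, $|q^\flat-\tilde q|\le\varepsilon^{-1/20}|q^\flat|^{3/2}$. By Hölder's inequality, (9) and (11), replacing $q^\flat$ by $\tilde q$ causes an error $\lesssim\varepsilon^{5/2-1/20}D$. Finally, replacing $\tilde q$ by $\bar q$ causes an error $o(1)(\mathbb E\|\tilde q\|^2+\varepsilon^2D)$.

For the cost, $P(q)-q^2/6$ is convex on $[-1,1]$. Jensen's inequality gives
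$$\int P(q)\ge\int P(q^\flat)+\tfrac16\big(\|q\|^2-\|q^\flat\|^2\big).$$
The multiplier $\hat A$ of a causal average satisfies $|1-\hat A|^2\le C(1-|\hat A|^2)$. Hence $\|q-q^\flat\|^2\le C(\|q\|^2-\|q^\flat\|^2)$. Also
$$P(q^\flat)\ge\tfrac12(1-\varepsilon^{1/5})\tilde q^2+0.4\,(q^\flat-\tilde q)^2 .$$
Combining these bounds proves the lemma. ∎

### E. Proof of Lemma 5

Let $\ell=\int_0^Lh(t+s,y(t))\,ds$, and let $X_t=\operatorname{Var}\ell-\operatorname{Var}(\ell|\mathcal F_t)$. Posterior independence gives $\operatorname{Var}(T_t|\mathcal F_t)\ge\operatorname{Var}(\ell|\mathcal F_t)$. Since $\operatorname{Var}U_0=1+\operatorname{Var}\ell$, (12) implies
$$\int_0^{D+2}\mathbb E\big[\mathbb E[T_t|\mathcal F_t]^2\big]dt\le D+o(D)+\int_0^{D+2}\mathbb EX_t\,dt .\tag{14}$$
The quantity $X_t$ depends only on the path, so we can bound it deterministically.

Call $t$ *good* if $\int_{t-3L}^tq^2\le\varepsilon^{9/5}$. By (11), the expected length of the set of other times is $\lesssim\varepsilon^{1/5}D$. Since $X_t\le CL^2$, those times contribute $o(D)$.

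Fix a path and a time $t$, and move the origin to $(t,y(t))$. For $x\le0$ put
$$\eta(x)=y(t+x)-y(t),\qquad\tilde\eta(x)=-\int_x^0\tilde q(t+s)\,ds .$$
Define
$$F_t(x)=1_-(x)\,\tilde\eta(x)\varphi(-x),\qquad I_t=\sigma^{-2}\|1_-\Theta F_t\|^2 .$$
We show that, uniformly over paths and good times,
$$X_t\le\|b\|_\rho^2+I_t+o(1)(1+I_t).\tag{15}$$

**The test functional.** Let $\beta=\sigma^{-2}\Theta^*1_-\Theta F_t$, which is supported in $(-\infty,0]$. Regard $S$ and $N$ as Fourier multipliers. Then $N\beta=\Theta^{-1}1_-\Theta F_t$, and causality of $\Theta^{-1}$ gives
$$S\beta+\sigma^2\beta=F_t\ \text{ on }(-\infty,0],\qquad\langle\beta,S\beta\rangle+\sigma^2\|\beta\|^2=I_t .\tag{16}$$
We apply (8) with $Z=\ell$ and
$$B=\int b(s)h(-s,0)\,ds+\int\beta(x)g(x,0)\,dx .$$
The two terms are independent, so $\operatorname{Var}B=\|b\|_\rho^2+\langle\beta,S\beta\rangle$. For $x\le0$ define the residual
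$$r(x)=\operatorname{Cov}\big(\ell-B,g(x,\eta(x))\big)-\sigma^2\beta(x).$$

**The recent past.** Let $t$ be good and $-2L\le x\le0$. The Cauchy–Schwarz inequality gives $|q^\flat(t+x)|\le\varepsilon^{1/10}$, so $\tilde q=q^\flat$ on this window. It also gives
$$\eta^2\le2L\varepsilon^{9/5},\qquad|\eta-\tilde\eta|\le2\varepsilon^{17/10}.$$
By (16) and the definition of $\varphi$,
$$\operatorname{Cov}(\ell-B,g(x,0))=\sigma^2\beta(x)-F_t(x),\qquad\operatorname{Cov}(\ell-B,h(x,0))=\varphi(-x)-R(L-x).$$
Moreover $\|g(x,\eta)-g(x,0)-\eta h(x,0)\|_2\le C\eta^2$ and $\|\ell-B\|_2\le C(L+\sqrt{I_t})$. Therefore
$$r(x)=(\eta-\tilde\eta)\varphi(-x)-\eta R(L-x)+O\big(\eta^2(L+\sqrt{I_t})\big).$$
Since $\sigma^2\ge\varepsilon^{10/3}$, we conclude that
$$\sigma^{-2}\int_{-2L}^0r^2\lesssim\varepsilon^{1/15}(1+I_t).$$

**The distant past.** Since $|\tilde\eta(x)|\le|x|$, all polynomially weighted norms of $F_t$ are bounded. Lemma 1(a) then gives $\|(1+|x|)^j\beta\|\le C_j\sigma^{-3}$ for every $j$. For $x<-2L$, exponential decay of the kernel gives, whatever the value of $\eta(x)$,
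$$|r(x)|\le Ce^{-|x|/C}+C\big(e^{-|\cdot|/C}*|\beta|\big)(x)+\sigma^2|\beta(x)| .$$
Taking $j$ large shows that $\int_{-\infty}^{-2L}r^2=O(\varepsilon^\infty)$.

**Conclusion.** We have shown that $\|r\|^2/\sigma^2=o(1)(1+I_t)$. By (8) and (16),
$$X_t\le\|b\|_\rho^2+\langle\beta,S\beta\rangle+\sigma^{-2}\|\sigma^2\beta+r\|^2\le\|b\|_\rho^2+I_t+2\sqrt{I_t}\,\frac{\|r\|}\sigma+\frac{\|r\|^2}{\sigma^2}.$$
This proves (15).

Finally, the Fourier transform of $F_t(x)$ in the variable $t$ is $-i\,\hat{\tilde q}(\omega)\varphi_\omega(x)$. Plancherel's theorem for $L^2$-valued functions gives, for every path,
$$\int_{\mathbb R}I_t\,dt=\frac1{2\pi}\int|\hat{\tilde q}(\omega)|^2J(\omega)\,d\omega .$$
Integrate (15) over the good times, take expectations, and substitute into (14). ∎

## REFERENCES

[1] W. Sun, N. Sood, D. Dey, G. Ranade, S. Prakash, and A. Kapoor, "No-regret replanning under uncertainty," arXiv:1609.05162, 2016.

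[2] D. Dey, A. Kolobov, R. Caruana, E. Kamar, E. Horvitz, and A. Kapoor, "Gauss meets Canadian traveler: Shortest-path problems with correlated natural dynamics," in *AAMAS*, 2014.

[3] W. N. Caballero, P. R. Jenkins, D. Banks, and M. Robbins, "Bayesian graph traversal," arXiv:2503.05963, 2025.

[4] F. Ma and S. Karaman, "On sensing, agility, and computation requirements for a data-gathering agile robotic vehicle," arXiv:1704.02075, 2017.

[5] J. R. Mayo and A. R. Kerstein, "Scaling of Huygens-front speedup in weakly random media," *Physics Letters A*, vol. 372, 2007.

[6] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *ICML*, 2010.

[7] I. Bogunovic, J. Scarlett, and V. Cevher, "Time-varying Gaussian process bandit optimization," in *AISTATS*, 2016.

[8] A. Bardou and P. Thiran, "Asymptotic performance of time-varying Bayesian optimization," arXiv:2505.13012, 2025.

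[9] W. Choi, Y. Tae, J. Lee, and S. Hong, "Positioning a movable antenna without CSI: A kernelized bandit under costly movement," arXiv:2609.27226, 2026.

[10] A. A. Feldbaum, "Dual control theory I," *Automation and Remote Control*, vol. 21, 1960.

[11] R. Radner and J. E. Stiglitz, "A nonconcavity in the value of information," in *Bayesian Models in Economic Theory*, 1984.

[12] G. Keller and S. Rady, "Optimal experimentation in a changing environment," *Review of Economic Studies*, vol. 66, 1999.

[13] C. Jia, "Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control," arXiv:2609.33154, 2026.

[14] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[15] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[16] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *ICML*, 2002.
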